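\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb,bm}

\newtheorem{Definition}{Definition}
\newtheorem{Lemma}[Definition]{Lemma}
\newtheorem{Theorem}[Definition]{Theorem}
\newtheorem{Example}[Definition]{Example}
\newtheorem{Assumption}[Definition]{Assumption}
\newtheorem{Corollary}[Definition]{Corollary}
\newenvironment{Proof}{\noindent\emph{Proof:}}{\hfill$\square$\smallskip}

\newcommand{\vomega}{\boldsymbol{\omega}}
\newcommand{\vGamma}{\boldsymbol{\Gamma}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vX}{\mathbf{X}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\F}{\mathbb{F}_2}
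\newcommand{\R}{\mathbb{R}}
\newcommand{\defeq}{\triangleq}
\newcommand{\wcol}{w_{\mathrm{col}}}
\newcommand{\wrow}{w_{\mathrm{row}}}

\begin{document}

\title{No Small Linear Program Beats the Threshold\\
of the Fundamental Polytope on\\
Spatially Coupled Regular LDPC Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the best decoding threshold that any linear program with $\exp(n^{o(1)})$ inequalities achieves on spatially coupled regular protograph codes of length $n$, over the binary symmetric and the Gaussian channel. The program may use auxiliary variables and need not be sparse or symmetric. In the limit of long chains, the best bit-error threshold equals that of the standard linear programming decoder on the \emph{uncoupled} ensemble. On the binary symmetric channel it is therefore at most the reciprocal of the row weight.

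The reason is geometric. Suppose that a sparse Tanner graph has large girth and that most code bits can be encoded locally. We show that every small relaxation of the code then contains, relative to almost every codeword, a close approximation of any given point of the fundamental polytope.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Linear programming (LP) decoding~\cite{FWK} replaces the convex hull of a code by a larger set with a short description, the fundamental polytope. Regular low-density parity-check (LDPC) codes with large girth and column weight at least three have a positive threshold under this decoder~\cite{KV06,ADS}. However, Vontobel and Koetter~\cite{VK06} showed that on the binary symmetric channel (BSC) the threshold is at most $1/\wrow$, where $\wrow$ is the row weight, whatever the column weight. Their argument exhibits a point of the fundamental polytope that is cheaper than the transmitted codeword. It leaves open whether the bound reflects a poor choice of polytope or a limitation of linear programming itself.

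The question is sharpest for spatially coupled codes. Under belief propagation, coupling lifts the threshold of regular ensembles close to capacity when the degrees are large. This was found numerically for protograph ensembles~\cite{LSCZ} and proved for a randomized variant~\cite{KRU}. Bazzi, Ghazi, and Urbanke~\cite{BGU} showed that the standard LP decoder gains nothing from coupling on the BSC. A different linear program might still do so.

Two specific ways of tightening the relaxation have been studied. Bazzi and Audah~\cite{BA} gave conditions under which redundant parity checks do not change the threshold. Ghazi and Lee~\cite{GL} showed that the Sherali--Adams hierarchy, and for certain row weights the Lasserre hierarchy, correct only a fraction $O(1/\wrow)$ of errors on random regular codes.

Here we allow every polytope that contains the code and is a projection of a polyhedron with $\exp(n^{o(1)})$ inequalities. We prove two results.
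\begin{itemize}
\item For bounded row weights and logarithmic girth, every such polytope inherits the pseudo-codewords of the fundamental polytope, up to a small error at the positions that can be encoded locally (Th.~\ref{th:inherit}).
\item For coupled regular protograph ensembles with any degrees $2 \le \wcol < \wrow$, the best threshold of such a polytope is exactly the LP threshold of the uncoupled ensemble (Th.~\ref{th:threshold}). This holds for the BSC and the additive white Gaussian noise channel (AWGNC). Thresholds refer to the bit error rate, with the chain length tending to infinity after the block length.
\end{itemize}
In particular, the bound $1/\wrow$ holds for all small linear programs on these codes. We do not prove the corresponding optimality statement for uncoupled random codes, and we do not treat semidefinite programs.

The main new tool is an inequality (Th.~\ref{th:positivity}) which shows that a slightly noisy Sherali--Adams solution, shifted by a random vector, also fools an arbitrary small linear program. Earlier transfer theorems of this kind~\cite{CLRS,KMR} plant the hard instance in a larger one or compose it with a large gadget, and neither is possible when the code is given. Kothari and Lin~\cite{KL} and Pelleriti and Pokutta~\cite{PP} apply noise to the factors of a slack matrix, and our test functional is a truncated noise kernel like that of~\cite{PP}. Their bounds also cover semidefinite programs, but they start from a sum-of-squares solution or from bounded independence, which a general pseudo-codeword does not supply.

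Sec.~\ref{sec:lp} describes the decoders. Sec.~\ref{sec:covers} turns pseudo-codewords into Sherali--Adams solutions, and Sec.~\ref{sec:inequality} proves the inequality. These are combined in Sec.~\ref{sec:inherit} and applied to coupled codes in Sec.~\ref{sec:coupled}.

We use the following notation. Binary vectors are also regarded as real vectors. For $\vx \in \F^n$ and $\vomega \in [0,1]^n$, the vector $\vx \oplus \vomega$ has components $|x_i - \omega_i|$. The support of row $j$ of a binary matrix $\mH$ is $\cI_j$. The characters of $\F^N$ are $\chi_S(\vx) \defeq (-1)^{\sum_{i \in S} x_i}$, and a real function on $\F^N$ is expanded as $a = \sum_S \hat a(S) \chi_S$. For functions on a probability space we put $\|a\|_p \defeq (\E|a|^p)^{1/p}$, the measure on $\F^N$ being uniform. We write $\E[Z; B]$ for the expectation of $Z$ times the indicator of $B$, and $f \otimes f'$ for the function $(x,y) \mapsto f(x) f'(y)$.

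\section{LP Decoding with an Arbitrary Relaxation}
\label{sec:lp}

\begin{Definition}
A \emph{relaxation of size $r$} of a binary linear code $\cC$ is a polytope $\cQ$ with $\cC \subseteq \cQ \subseteq [0,1]^n$ that is a projection of a polyhedron defined by $r$ linear inequalities and any number of linear equations.
\end{Definition}

Let the rows of $\mH$ be parity checks of $\cC$. The fundamental polytope $\cP(\mH)$ consists of the vectors $\vomega \in [0,1]^n$ whose restriction to each $\cI_j$ is a convex combination of even-weight words. Equivalently~\cite{FWK},
\begin{align*}
  \sum_{i \in S} \omega_i - \sum_{i \in \cI_j \setminus S} \omega_i \le |S| - 1
\end{align*}
for all $j$ and all $S \subseteq \cI_j$ of odd size. We call its points pseudo-codewords. It is invariant under $\vomega \mapsto \vx \oplus \vomega$ for $\vx \in \cC$, and it has size $O(n)$ when row and column weights are bounded.

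The non-negative vectors that satisfy the inequalities with $|S| = 1$ form the fundamental cone $\cK(\mH)$. A vector of $\cK(\mH)$ whose components are at most $1/2$ lies in $\cP(\mH)$, because $|S|/2 \le |S| - 1$ for $|S| \ge 3$.

A general relaxation has no symmetry, so we cannot restrict attention to the all-zeros codeword.

\begin{Assumption}
\label{as:channel}
A uniformly random codeword $\vX$ is sent over a binary-input output-symmetric memoryless channel. The log-likelihood ratios are then $(-1)^{X_i} \Gamma_i$, where the $\Gamma_i$ are i.i.d.\ copies of a random variable $\Gamma$ and are independent of $\vX$ and of the code. We assume $\E \Gamma^2 < \infty$. The relaxation may depend on the code and on the channel law, but not on the received word.
\end{Assumption}

The decoder minimizes the inner product with the log-likelihood ratios over $\cQ$. The cost of $\vX \oplus \vomega$ exceeds that of $\vX$ by $\langle \vGamma, \vomega \rangle$. Put
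\begin{align*}
  \Delta(\cQ) \defeq -\tfrac1n \min \bigl\{ \langle \vGamma, \vomega \rangle : \vX \oplus \vomega \in \cQ \bigr\} \ge 0 .
\end{align*}
The \emph{bit error rate} $\beta(\cQ)$ is the largest value of $\frac1n \sum_i \omega_i$ among the minimizers. Since $\omega_i^2 \le \omega_i$, the Cauchy--Schwarz inequality gives
\begin{align}
  \bigl( \E \Delta(\cQ) \bigr)^2 \le \E \Gamma^2 \cdot \E \beta(\cQ).
  \label{eq:cs}
\end{align}

The size of $\cQ$ enters only through the following observation of Yannakakis~\cite{Yan}.

\begin{Lemma}
\label{lem:factor}
If $\cQ$ has size $r$, there are non-negative functions $b_0, \ldots, b_r$ on $\cC$ such that every affine function that is non-negative on $\cQ$ agrees on $\cC$ with a non-negative combination of them.
\end{Lemma}

\begin{Proof}
Choose a point of the polyhedron above each codeword $\vx$. Let $b_l(\vx)$ be the slack of the $l$-th inequality at this point, put $b_0 \defeq 1$, and apply Farkas' lemma.
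\end{Proof}

\section{Locally Consistent Distributions from Graph Covers}
\label{sec:covers}

\begin{Definition}
A \emph{level-$K$ system} on a finite set of positions assigns to each subset $S$ with $|S| \le K$ a distribution of bits $(z_i)_{i \in S}$, consistently under taking marginals. Its \emph{moments} are $m(S) \defeq \E \chi_S(\mathbf{z})$ for $|S| \le K$. We set $m(S) \defeq 0$ for $|S| > K$.
\end{Definition}

These systems are the solutions of the Sherali--Adams hierarchy~\cite{SA}. We obtain one from a pseudo-codeword by combining two known ideas. Following Koetter and Vontobel~\cite{KV03}, we represent the pseudo-codeword in a finite cover of the Tanner graph. We then select one copy of each node with locally defined Gaussian variables, adapting the construction of Charikar, Makarychev, and Makarychev~\cite{CMM} for unique games. See~\cite{GT} for a related result on general constraint satisfaction problems.

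\begin{Lemma}
\label{lem:kernel}
Let $\xi \in (0,1)$, let $k, D$ be positive integers with $2 k^4 D^2 \xi^D \le 1 - \xi$, and let $G$ be a graph of girth greater than $2D$. For vertices $x, y$ define
\begin{align*}
  \Sigma(x,y) \defeq
  \begin{cases}
    1 & \text{if $x = y$,} \\
    \xi^{1 + \operatorname{dist}(x,y)} & \text{if $1 \le \operatorname{dist}(x,y) \le D$,} \\
    0 & \text{otherwise.}
  \end{cases}
\end{align*}
Then every principal submatrix of $\Sigma$ of order at most $k$ is positive semidefinite.
\end{Lemma}

\begin{Proof}
Let $Y$ be a set of at most $k$ vertices. Let $G'$ consist of $Y$ and all paths of length at most $D$ between its elements. By the girth assumption, two vertices are joined by at most one non-backtracking walk of length at most $D$. Hence $G'$ has at most $V \defeq k^2 D$ vertices, and at most $V$ such walks in $G'$ start at any vertex.

Let $\mA_l$ count the non-backtracking walks of length $l$ in $G'$. Cutting walks into pieces shows that at most $V^{h+1}$ of those from a given vertex have length in $(hD, (h+1)D]$. The row sums of the symmetric matrix $\sum_{l > D} \xi^l \mA_l$, and therefore its norm, are at most
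\begin{align*}
  \sum_{h \ge 1} V^{h+1} \xi^{hD} \le 2 V^2 \xi^D \le 1 - \xi .
\end{align*}
In particular, $\mathbf{N}(s) \defeq \sum_{l \ge 0} s^l \mA_l$ converges uniformly on $[0, \xi]$.

Let $\mathbf{D}$ be the degree matrix of $G'$. We have $\mA_2 = \mA_1^2 - \mathbf{D}$ and $\mA_{l+1} = \mA_l \mA_1 - \mA_{l-1} (\mathbf{D} - \mI)$ for $l \ge 2$. This gives the Ihara identity
\begin{align*}
  \mathbf{N}(s) \bigl( \mI - s \mA_1 + s^2 (\mathbf{D} - \mI) \bigr) = (1 - s^2) \mI .
\end{align*}
Thus the symmetric matrix $\mathbf{N}(s)$ is non-singular on $[0, \xi]$. As $\mathbf{N}(0) = \mI$, the matrix $\mathbf{N}(\xi)$ is positive definite. Consequently $\sum_{l \le D} \xi^l \mA_l \succeq -(1 - \xi) \mI$. On $Y$, the matrix $\Sigma$ coincides with $(1 - \xi) \mI + \xi \sum_{l \le D} \xi^l \mA_l$, and the claim follows.
\end{Proof}

\begin{Lemma}
\label{lem:system}
For every $w \ge 1$ and $\eta > 0$ there is $c_1 > 0$ such that the following holds for all large $g$. Let $\mH$ have row weights at most $w$ and a Tanner graph of girth at least $g$, and let $\vomega \in \cP(\mH)$. Then there is a system of level $K = \lfloor e^{c_1 g} \rfloor$ in which $|\Pr(z_i = 1) - \omega_i| \le \eta$ for every $i$, and in which each row of $\mH$ is violated with probability at most $\eta$.
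\end{Lemma}

\begin{Proof}
Fix an integer $\ell \ge 2w(w+2)/\eta$ and take $\ell$ copies of every node. Label $\lfloor \ell \omega_i \rfloor$ copies of variable $i$ with $1$ and the others with $0$.

The restriction of $\vomega$ to $\cI_j$ is a convex combination of at most $w+1$ even-weight words. Round each coefficient up or down to a multiple of $1/\ell$, keeping their sum equal to one. Label the copies of check $j$ with these words in the resulting proportions. For $i \in \cI_j$, the number of these labels with a $1$ at position $i$ differs from $\lfloor \ell \omega_i \rfloor$ by at most $w+2$. We can thus match the copies of $i$ with those of $j$ so that the labels disagree on at most $w+2$ edges. The matchings define a cover $G$ of girth at least $g$.

Let $D \defeq \lceil g/2 \rceil - 1$, let $\xi \in (0,1)$ be a constant chosen below, and put $c_1 \defeq \frac19 \ln(1/\xi)$. For large $g$ we have $K \ge w+1$, and Lemma~\ref{lem:kernel} applies with $k = \ell K$. For any set of at most $K$ nodes of the Tanner graph, attach centered Gaussian variables with covariance $\Sigma$ to their copies. Select for each node the copy with the largest value, and let $z_i$ be the label of the selected copy of $i$. Gaussian marginals are consistent, so this defines a level-$K$ system.

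Distinct copies of a node are at distance at least $g$. Their Gaussian variables are therefore independent, and the selected copy is uniform. This proves the claim about $\Pr(z_i = 1)$.

For $i \in \cI_j$, unmatched copies of $i$ and $j$ are at distance at least $g - 1 > D$. The $2\ell$ Gaussian variables of $i$ and $j$ thus form $\ell$ independent pairs with correlation $\xi^2$. If $\xi$ is close enough to $1$ in terms of $\ell$, $w$, and $\eta$, the two selected copies are matched except with probability $\eta/(2w)$. The selected copy of $i$ lies on a disagreeing edge with probability at most $(w+2)/\ell \le \eta/(2w)$. So with probability at least $1 - \eta$, the word $(z_i)_{i \in \cI_j}$ is the label of the selected copy of $j$, which has even weight.
\end{Proof}

\section{An Inequality for Non-Negative Functions}
\label{sec:inequality}

Averaging over a random shift maps non-negative functions on $\F^N$ to non-negative functions. We show that this remains true, up to an exponentially small error, when the shift comes from a level-$K$ system with a little independent noise added.

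The proof removes one coordinate at a time and splits each expression into two parts. One part does not depend on the corresponding bit of the shift. The other part does, and it is handled by conditioning on that bit. The system permits only a limited number of conditionings, so each one is charged a factor $\lambda > 1$. The next lemma says that the noise pays for this charge.

Throughout the section we fix $0 < \rho < \tau < 1$ and put $p \defeq 1 + \tau$. Consider two finite probability spaces in which every point has positive mass. For a function $U$ on their product, let $\|U\|_+$ be the infimum of $\sum_h \|f_h\|_p \|f'_h\|_p$ over all finite representations $U = \sum_h f_h \otimes f'_h$ with $f_h, f'_h \ge 0$. If $|f| \le F$ and $|f'| \le F'$, then
\begin{align}
  F \otimes F' + f \otimes f' = \tfrac12 \sum_{\pm} (F \pm f) \otimes (F' \pm f')
  \label{eq:split}
\end{align}
is such a representation. The Cauchy--Schwarz inequality and the reverse Minkowski inequality for the exponent $p/2 < 1$ yield
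\begin{align}
  &\| F \otimes F' + f \otimes f' \|_+ \nonumber \\
  &\qquad \le \bigl\| \sqrt{F^2 + f^2} \bigr\|_p \, \bigl\| \sqrt{F'^2 + f'^2} \bigr\|_p .
  \label{eq:cost}
\end{align}

\begin{Lemma}
\label{lem:step}
There is $\lambda > 1$, depending only on $\rho$ and $\tau$, with the following property. For any $[-1,1]$-valued functions $u$ and $v$ on the two spaces, there are $U$, $V_{+1}$, and $V_{-1}$ such that, for both $\zeta = \pm 1$,
\begin{align*}
  1 + \rho \zeta \, u \otimes v &= U + V_\zeta, \\
  \|U\|_+ + \lambda \|V_\zeta\|_+ &\le \sqrt{(1 + \tau \E u^2)(1 + \tau \E v^2)} .
\end{align*}
\end{Lemma}

\begin{Proof}
Choose $\Lambda \ge 2$ so large that $\delta \defeq 1/((2-p) \ln \Lambda)$ satisfies
\begin{align*}
  2\delta + 2\Lambda^{-2} \le (\tau - \rho)/4 .
\end{align*}
Then choose $\lambda > 1$ with
\begin{align*}
  8 (\lambda - 1) \Lambda^4 \le \tau - \rho
  \quad \text{and} \quad
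  \lambda^2 \le \frac{2\Lambda^4 + \tau}{2\Lambda^4 + \rho} .
\end{align*}
Let $\nu \defeq \E u^2 + \E v^2$. If $\nu = 0$, take $U = 1$ and $V_\zeta = 0$.

If $\nu \ge \Lambda^{-4}$, take $U = 0$. By~\eqref{eq:cost} and $p < 2$,
\begin{align*}
  \|V_\zeta\|_+ \le \sqrt{(1 + \rho \E u^2)(1 + \rho \E v^2)} .
\end{align*}
One of $\E u^2$ and $\E v^2$ is at least $\Lambda^{-4}/2$, so the second condition on $\lambda$ gives the claim.

It remains to treat $0 < \nu < \Lambda^{-4}$. The function
\begin{align*}
  R(\theta) \defeq \theta^{2-p} \bigl( \E[|u|^p; |u| > \theta] + \E[|v|^p; |v| > \theta] \bigr)
\end{align*}
satisfies $\int_0^\infty R(\theta) \, d\theta/\theta = \nu/(2-p)$. Hence there is $\theta \in [\Lambda \sqrt\nu, \Lambda^2 \sqrt\nu]$ with $R(\theta) \le \delta \nu$. Note that $\theta < 1$. Put $\bar u \defeq \max(|u|, \theta)$ and $\bar v \defeq \max(|v|, \theta)$, and define
\begin{align*}
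  U \defeq 1 - \rho \, \bar u \otimes \bar v,
  \qquad
  V_\zeta \defeq \rho \, ( \bar u \otimes \bar v + \zeta \, u \otimes v ).
\end{align*}
Write $\nu = \nu' + \nu''$, where
\begin{align*}
  \nu' \defeq \E[u^2; |u| \le \theta] + \E[v^2; |v| \le \theta].
\end{align*}

We first bound $V_\zeta$. The function $(\bar u^2 + u^2)^{p/2}$ is at most $\theta^p + \frac p2 \theta^{p-2} u^2$ where $|u| \le \theta$, and at most $2|u|^p$ elsewhere. The same holds for $v$. Using $(1 + py)^{1/p} \le 1 + y$, we obtain from~\eqref{eq:cost} that
\begin{align*}
  \|V_\zeta\|_+ \le \rho \theta^2 (1 + y_1)(1 + y_2),
\end{align*}
where $y_1, y_2 \ge 0$ and $\theta^2 (y_1 + y_2) = \nu'/2 + 2R(\theta) \le \nu$. Since $\theta^2 y_1 y_2 \le \nu^2/\theta^2 \le \nu/\Lambda^2$, it follows that
\begin{align}
  \|V_\zeta\|_+ \le \rho \theta^2 + \tfrac{\rho}{2} \nu' + (2\delta + \Lambda^{-2}) \nu \le 2 \Lambda^4 \nu .
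  \label{eq:V}
\end{align}

To bound $U$, define the non-negative functions
\begin{align*}
  f_\pm \defeq \frac{1 \pm \sqrt\rho \, \bar u}{1 \pm \sqrt\rho \, \theta}
  = 1 \pm \frac{\sqrt\rho \, (\bar u - \theta)}{1 \pm \sqrt\rho \, \theta},
\end{align*}
and define $f'_\pm$ from $\bar v$ in the same way. By~\eqref{eq:split},
\begin{align*}
  U = (1 - \rho \theta^2) \cdot \tfrac12 ( f_+ \otimes f'_- + f_- \otimes f'_+ ).
\end{align*}
We have $f_+ + f_- \le 2$ everywhere, and $f_\pm = 1$ where $|u| \le \theta$. Elsewhere $|f_\pm - 1| \le \sqrt\rho \, |u|$, because $|u| - \theta \le |u| (1 - \sqrt\rho \, \theta)$. Therefore
\begin{align*}
  \tfrac12 \E ( f_+^2 + f_-^2 ) \le 1 + \rho \E[u^2; |u| > \theta],
\end{align*}
and likewise for $f'_\pm$. With $\|f\|_p \|f'\|_p \le \frac12 (\E f^2 + \E f'^2)$ we get
\begin{align}
  \|U\|_+ \le 1 - \rho \theta^2 + \tfrac{\rho}{2} \nu'' .
  \label{eq:U}
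\end{align}

The terms $\rho \theta^2$ in~\eqref{eq:V} and~\eqref{eq:U} cancel. By the choice of $\Lambda$ and $\lambda$,
\begin{align*}
  &\|U\|_+ + \lambda \|V_\zeta\|_+ \\
  &\quad \le 1 + \bigl( \tfrac\rho2 + 2\delta + \Lambda^{-2} + 2(\lambda - 1)\Lambda^4 \bigr) \nu \\
  &\quad \le 1 + \bigl( \tfrac\tau2 - \Lambda^{-2} \bigr) \nu
  \le \sqrt{1 + \tau \nu} .
\end{align*}
The last step uses $\sqrt{1+y} \ge 1 + y/2 - y^2/8$ and $\nu < \Lambda^{-4}$. Finally, $1 + \tau\nu \le (1 + \tau \E u^2)(1 + \tau \E v^2)$.
\end{Proof}

For a signed measure $\mu$ on $\F^N$, write $\mu(f)$ for the integral of $f$, and let
\begin{align*}
  B_\mu(a,b) \defeq \sum_S \rho^{|S|} \mu(\chi_S) \, \hat a(S) \, \hat b(S).
\end{align*}
For an integer $q \ge 0$, call $\mu$ \emph{$q$-admissible} if
\begin{align*}
  \rho^{|S|} \, | \mu(1_Z \chi_S) | \le \tau^{|S|} \mu(1_Z)
\end{align*}
whenever $Z$ is a subcube fixing at most $q$ coordinates and $S$ is a set of coordinates not fixed by $Z$. The case $S = \emptyset$ says that $\mu(1_Z) \ge 0$.

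\begin{Lemma}
\label{lem:induction}
If $\mu$ is $q$-admissible and $a, b \ge 0$, then
\begin{align*}
  B_\mu(a,b) \ge -\lambda^{-q} \mu(1) \|a\|_p \|b\|_p .
\end{align*}
\end{Lemma}

\begin{Proof}
For $q = 0$ this follows from the Cauchy--Schwarz inequality and Bonami's hypercontractive inequality $\sum_S (p-1)^{|S|} \hat a(S)^2 \le \|a\|_p^2$, which holds for $1 \le p \le 2$~\cite[Ch.~9]{OD}. For $N = 0$ the left side is non-negative. We proceed by induction on $N$ and assume $q \ge 1$.

Write $a = a_0 + (-1)^{x_N} a_1$ and $b = b_0 + (-1)^{x_N} b_1$, where $a_0 \ge |a_1|$ and $b_0 \ge |b_1|$ are functions on $\F^{N-1}$. The claim is trivial if $a$ or $b$ vanishes, so we may assume $\|a_0\|_p = \|b_0\|_p = 1$.

Let $\mu_\zeta$ be the restriction of $\mu$ to $\{ (-1)^{z_N} = \zeta \}$, viewed as a signed measure on $\F^{N-1}$. Each $\mu_\zeta$ is $(q-1)$-admissible, their sum is $q$-admissible, and
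\begin{align}
  B_\mu(a,b) = \sum_{\zeta = \pm 1} \bigl( B_{\mu_\zeta}(a_0, b_0) + \rho \zeta B_{\mu_\zeta}(a_1, b_1) \bigr).
  \label{eq:recursion}
\end{align}

Give the supports of $a_0$ and $b_0$ the probability densities $a_0^p$ and $b_0^p$. Apply Lemma~\ref{lem:step} to $u = a_1/a_0$ and $v = b_1/b_0$, and multiply by $a_0 \otimes b_0$. We obtain
\begin{align*}
  a_0 \otimes b_0 + \rho \zeta \, a_1 \otimes b_1 = (a_0 \otimes b_0)(U + V_\zeta),
\end{align*}
where both sides are zero outside the supports. The $p$-norm of $a_0 f$ under the uniform measure equals the $p$-norm of $f$ under the density $a_0^p$, and likewise for $b_0$.

Substitute representations of $U$ and $V_\zeta$ into~\eqref{eq:recursion}. The terms coming from $U$ do not depend on $\zeta$, so they are evaluated against the $q$-admissible measure $\mu_{+1} + \mu_{-1}$. The induction hypothesis gives
\begin{align*}
  B_\mu(a,b)
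  &\ge -\lambda^{-q} \sum_\zeta \mu_\zeta(1) \bigl( \|U\|_+ + \lambda \|V_\zeta\|_+ \bigr) \\
  &\ge -\lambda^{-q} \mu(1) \sqrt{(1 + \tau \E u^2)(1 + \tau \E v^2)} .
\end{align*}
The binomial coefficients $\binom{p}{2h}$ are non-negative, so
\begin{align*}
  \|a\|_p^p = \tfrac12 \E \bigl( (1+u)^p + (1-u)^p \bigr) \ge 1 + \tfrac{p\tau}{2} \E u^2 .
\end{align*}
Bernoulli's inequality yields $\|a\|_p^2 \ge 1 + \tau \E u^2$. The same bound for $b$ completes the proof.
\end{Proof}

\begin{Theorem}
\label{th:positivity}
For every $\rho \in (0,1)$ there are $\kappa > 0$ and $K_0$ such that the following holds for all $N$ and all $K \ge K_0$. Let $m(S)$ be the moments of a level-$K$ system on $N$ positions, and define a linear operator by $T\chi_S \defeq \rho^{|S|} m(S) \chi_S$. Then all non-negative functions $a, b$ on $\F^N$ satisfy
\begin{align*}
  \E[a \cdot Tb] \ge -e^{-\kappa K} \|a\|_2 \|b\|_2 .
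\end{align*}
\end{Theorem}

\begin{Proof}
Take $\tau = (1 + \rho)/2$. Let $\mu$ be the signed measure with $\mu(\chi_S) = m(S)$, so that $\E[a \cdot Tb] = B_\mu(a,b)$. Its marginals on at most $K$ coordinates are the distributions of the system.

Let $Z$ fix at most $q \le K$ coordinates, and let $S$ be a set of free coordinates. If $|S| \le K - q$, then $|\mu(1_Z \chi_S)| \le \mu(1_Z)$. In every case $|\mu(1_Z \chi_S)| \le 1$, because $1_Z \chi_S$ is an average of signed characters.

Now add $\epsilon \defeq 2^q (\rho/\tau)^{K-q}$ times the uniform measure to $\mu$. This increases $\mu(1_Z)$ by at least $(\rho/\tau)^{K-q}$ and leaves $\mu(1_Z \chi_S)$ unchanged for $S \ne \emptyset$. The new measure is therefore $q$-admissible, and Lemma~\ref{lem:induction} gives
\begin{align*}
  \E[a \cdot Tb] + \epsilon \E a \E b \ge -(1 + \epsilon) \lambda^{-q} \|a\|_p \|b\|_p .
\end{align*}
Take $q = \lfloor \kappa' K \rfloor$ with $\kappa' > 0$ small in terms of $\rho$. Then $\epsilon$ and $\lambda^{-q}$ are exponentially small in $K$, and all the norms are bounded by $2$-norms.
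\end{Proof}

\section{Pseudo-Codewords of Arbitrary Relaxations}
\label{sec:inherit}

We will apply Th.~\ref{th:positivity} to the information bits of a code. Recall that $\cA$ is an information set if restriction to $\cA$ is a bijection from $\cC$ to $\F^{\cA}$. Noise on the information bits does little harm at the following positions.

\begin{Definition}
Let $\cA$ be an information set of $\cC$. Let the rows of $\mH$ be parity checks of $\cC$; they need not span the dual code. Position $i$ is \emph{$t$-local} if $i \in \cA$, or if the support of some sum of at most $t$ rows of $\mH$ consists of $i$ and elements of $\cA$.
\end{Definition}

\begin{Theorem}
\label{th:inherit}
For all integers $w, t \ge 1$ and all $\delta \in (0,1)$ there are $c > 0$ and $g_0$ with the following property. Let $\cC$, $\cA$, and $\mH$ be as above. Suppose that $\mH$ has row weights at most $w$ and a Tanner graph of girth at least $g \ge g_0$. Then for every $\vomega \in \cP(\mH)$ there is $\vomega' \in [0,1]^n$ such that:
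\begin{enumerate}
\item $|\omega'_i - \omega_i| \le \delta$ at every $t$-local position $i$;
\item for every relaxation $\cQ$ of $\cC$ of size $r$, the fraction of codewords $\vx$ with $\vx \oplus \vomega' \notin \cQ$ is at most
\begin{align*}
  (r+1)(n+1) \exp(-e^{cg}) .
\end{align*}
\end{enumerate}
\end{Theorem}

\begin{Proof}
Put $\eta \defeq \delta/(3tw)$ and $\rho \defeq 1 - \eta$. Take the system of Lemma~\ref{lem:system}, whose level $K$ is at least $\max(tw, K_0)$ for large $g$. Identify $\cC$ with $\F^{\cA}$, and let $T$ be the operator of Th.~\ref{th:positivity} for the restriction of the system to $\cA$.

For each position $i$ there is a unique $S_i \subseteq \cA$ with $1 - 2x_i = \chi_{S_i}(\vx)$ on $\cC$. Put $\omega'_i \defeq 0$ if $S_i$ is empty. Otherwise define $\omega'_i \in [0,1]$ by
\begin{align*}
  1 - 2\omega'_i = (1 - \eta) \rho^{|S_i|} m(S_i).
\end{align*}

Suppose that $i$ is $t$-local. Then $|S_i| \le tw$. The parity of $(z_{i'})_{i' \in S_i}$ equals $z_i$ unless one of at most $t$ rows is violated. These rows involve at most $K$ positions, so the union bound applies within one distribution of the system. It gives $|m(S_i) - (1 - 2\omega_i)| \le 2(t+1)\eta$. Hence
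\begin{align*}
  |\omega'_i - \omega_i| \le (t+1)\eta + \tfrac12 (tw + 1)\eta \le \delta,
\end{align*}
which is the first claim.

For every affine function $F$ on $\R^n$ and every $\vx \in \cC$ we have
\begin{align}
  F(\vx \oplus \vomega') = (1 - \eta) (TF)(\vx) + \eta \E F,
  \label{eq:affine}
\end{align}
where on the right $F$ is restricted to $\cC$. Indeed, this holds for constants and, by the definition of $\vomega'$, for the functions $1 - 2x_i$.

Call $\vx$ bad if $\vx \oplus \vomega' \notin \cQ$. For each bad $\vx$ choose an affine function $F_{\vx}$ that is non-negative on $\cQ$ and negative at $\vx \oplus \vomega'$. By~\eqref{eq:affine} it is not identically zero on $\cC$, so we may scale it to have mean one on $\cC$. Then~\eqref{eq:affine} gives $(TF_{\vx})(\vx) < -\eta$. As a function on $\cC$, $F_{\vx}$ has at most $n+1$ non-zero Fourier coefficients, each of modulus at most one. Thus $F_{\vx} \le n+1$ on $\cC$. For the other codewords put $F_{\vx} \defeq 0$.

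By Lemma~\ref{lem:factor}, there are non-negative functions $a_l, b_l$ with
\begin{align*}
  F_{\vx}(\vy) = \sum_{l=0}^{r} a_l(\vx) \, b_l(\vy) \quad \text{for all $\vx, \vy \in \cC$.}
\end{align*}
Every term is at most $n+1$, so $\|a_l\|_2 \|b_l\|_2 \le n+1$. If $\phi$ is the fraction of bad codewords, Th.~\ref{th:positivity} yields
\begin{align*}
  -\eta \phi \ge \E_{\vx} (TF_{\vx})(\vx)
  &= \sum_{l=0}^r \E[a_l \cdot Tb_l] \\
  &\ge -(r+1)(n+1) e^{-\kappa K} .
\end{align*}
Since $K = \lfloor e^{c_1 g} \rfloor$, the second claim holds with $c = c_1/2$ for large $g$.
\end{Proof}

\begin{Example}
For a systematic low-density generator-matrix code, with parity-check matrix $[\mathbf{B} \,|\, \mI]$, every position is $1$-local. If the row weights are bounded and the girth is $\Omega(\log n)$, then every relaxation of size $\exp(n^{o(1)})$ reproduces each pseudo-codeword to within $\delta$ in every component, relative to almost every codeword.
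\end{Example}

\section{The Threshold for Spatially Coupled Regular LDPC Codes}
\label{sec:coupled}

Fix integers $d \defeq \wcol$ and $w \defeq \wrow$ with $2 \le d < w$. The \emph{uncoupled ensemble} is the uniform distribution on $(d,w)$-regular parity-check matrices of a given length.

\begin{Definition}
Let $L \ge 2d^2$ be a multiple of $d$. Section $s \in \{1, \ldots, L\}$ of a coupled code consists of blocks $\vx_{s,a} \in \F^M$ for $1 \le a \le k_s$, where
\begin{align*}
  k_s \defeq \lfloor sw/d \rfloor - \lfloor (s-1)w/d \rfloor \ge 1 .
\end{align*}
Check block $h$ is the system
\begin{align*}
  \sum_{s = h-d+1}^{h} \; \sum_{a=1}^{k_s} \boldsymbol{\Pi}_{h,s,a} \, \vx_{s,a} = \mathbf{0},
\end{align*}
where the $\boldsymbol{\Pi}_{h,s,a}$ are independent uniformly random permutation matrices. In the \emph{terminated ensemble}, $1 \le h \le L+d-1$ and sections outside $\{1, \ldots, L\}$ are omitted. In the \emph{tail-biting ensemble}, $1 \le h \le L$ and $s$ is read modulo $L$.
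\end{Definition}

Any $d$ consecutive sections contain $w$ blocks, so $n = LMw/d$ and the tail-biting matrices are $(d,w)$-regular. When $d$ divides $w$, these are the usual protograph-based coupled ensembles, cf.~\cite{LSCZ}. Everything below holds for both versions.

\begin{Lemma}
\label{lem:encode}
Fix $L$. With probability tending to one as $M \to \infty$, there are an information set $\cA$ and a matrix $\mH'$, formed by some of the parity checks of weight $w$, such that:
\begin{enumerate}
\item the Tanner graph of $\mH'$ has girth at least $\frac12 \log_w M$;
\item $\mH'$ contains all but $o(M)$ rows of the check blocks with $d^2 \le h \le L - d^2$;
\item all but at most $2d^2 n/L$ positions are $w^L$-local with respect to $\cA$ and $\mH'$.
\end{enumerate}
\end{Lemma}

\begin{Proof}
Put $W \defeq d(d-1)$. Call the first $W$ and the last $W$ sections outer, and call a check block outer if it involves an outer section. The remaining sections and check blocks are inner. The inner check blocks are those with $W + d \le h \le L - W$, and their rows have weight $w$.

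Let $\cA_0$ consist of the inner positions outside the blocks $\vx_{s,1}$ with $W + d \le s \le L - W$. Check block $s$ expresses $\vx_{s,1}$ through earlier sections and the other blocks of section $s$. Hence every assignment to $\cA_0$ extends uniquely to the inner positions so that the inner checks hold. By back-substitution, each inner position $i \notin \cA_0$ has an \emph{encoding check} supported on $i$ and elements of $\cA_0$. It is a sum of at most $w^L$ inner rows, all within distance $2L$ of $i$ in the Tanner graph.

Let $\mH_{\mathrm{out}}$ be the submatrix formed by the outer checks and outer positions, and let $\nu$ be the dimension of its left kernel. There are $\nu$ linear conditions under which an assignment to $\cA_0$ extends to a codeword. So some information set $\cA$ contains all but at most $\nu$ elements of $\cA_0$.

We show that $\nu$ is small. The matrix $\mH_{\mathrm{out}}$ consists of two terminated chains of length $W$ or, in the tail-biting case, of one of length $2W$. A chain of length $W' \in \{W, 2W\}$ has $W' + d - 1$ check blocks and $W'w/d \ge W' + d - 1$ variable blocks. Choose $W' + d - 1$ variable blocks, at least one from each section, and list them by section. The $h$-th of them lies in one of the sections $h-d+1, \ldots, h$ of the chain. We have thus matched every outer check block with an adjacent variable block of its own.

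A vector $(\vy_h)_h$ in the left kernel satisfies $\sum_h \boldsymbol{\Pi}_{h,s,a}^{\mathsf{T}} \vy_h = \mathbf{0}$ for every outer variable block $(s,a)$. Consider the block matched with $h$, and condition on its other permutations. Its equation then holds with probability at most $1/\binom{M}{|\vy_h|}$, where $|\vy_h|$ is the Hamming weight. Different variable blocks use independent permutations. Therefore
\begin{align*}
  \E 2^\nu \le \prod_h \sum_{\vy_h \in \F^M} \binom{M}{|\vy_h|}^{-1} \le (M+1)^{2d^2},
\end{align*}
and $\nu \le \sqrt M$ with probability tending to one.

Next we remove short cycles. The graph of blocks has $O(w^l)$ closed walks of length $l$. Each lifts to at most $M^l$ candidate cycles, and each candidate is present with probability at most $(M - l)^{-l}$. The expected number of cycles of length at most $\frac12 \log_w M$ is thus $O(\sqrt M)$. With probability tending to one, at most $M^{2/3}$ checks lie on such cycles. Let $\mH'$ consist of the other inner rows. This proves 1) and 2).

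An inner position is $w^L$-local unless it lies within distance $2L+1$ of a deleted row or of an element of $\cA_0 \setminus \cA$. There are $o(M)$ such positions. The number of outer positions is $2d(d-1)n/L$, and 3) follows.
\end{Proof}

To compare coupled with uncoupled codes, we use that they look alike locally; see~\cite{BGU} for a comparison of block-error thresholds of the standard decoder. Consider a sequence of random matrices with column weights at most $d$ and row weights at most $w$. Call it \emph{tree-like} if, for every radius, the expected fraction of variable nodes whose neighborhood differs from that in the infinite $(d,w)$-regular Tanner tree tends to zero.

The uncoupled ensemble is tree-like. So are the coupled matrices and the matrices $\mH'$, when $L \to \infty$ and $M$ grows sufficiently fast. Conclusions about tree-like sequences therefore hold for them in the iterated limit $M \to \infty$, then $L \to \infty$.

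\begin{Lemma}
\label{lem:local}
There is a number $\Delta^* \ge 0$, depending only on $d$, $w$, and the channel, such that every tree-like sequence satisfies
\begin{align*}
  \limsup \E \Delta(\cP(\mH)) \le \Delta^* .
\end{align*}
If all rows have weight $w$, then also
\begin{align*}
  \liminf \E \Delta(\cP(\mH)) \ge \Delta^*/8 .
\end{align*}
\end{Lemma}

\begin{Proof}
By symmetry, $n \Delta(\cP(\mH))$ is the maximum of $-\langle \vGamma, \vomega \rangle$ over $\cP(\mH)$. For $\vomega \in [0,1]^n$ and $i \in \cI_j$, let $v_{j,i} \in [0,1]$ be the positive part of $\omega_i - \sum_{i' \in \cI_j \setminus \{i\}} \omega_{i'}$. For $\Lambda > 0$ put
\begin{align*}
  \Phi(\vomega) \defeq \langle \vGamma, \vomega \rangle + \Lambda \sum_j \sum_{i \in \cI_j} v_{j,i}^2 .
\end{align*}
This function is convex, and its gradient is Lipschitz with constant $B \defeq 2 \Lambda d w^2$.

Run projected gradient descent on $[0,1]^n$ from $\mathbf{0}$ with step size $1/B$. After $k$ steps, $\Phi$ is within $Bn/(2k)$ of its minimum over the cube~\cite[Th.~3.1]{BT}. The value after $k$ steps is a sum of one term per variable node. The term of node $i$ depends only on a neighborhood of bounded radius, and its modulus is at most $|\Gamma_i| + \Lambda d$. The expected value divided by $n$ thus has the same limit for all tree-like sequences.

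Letting $k \to \infty$ shows that $-\frac1n \E \min \Phi$ converges to a number $\Delta_\Lambda \ge 0$ that does not depend on the sequence. It is non-increasing in $\Lambda$, and we define $\Delta^* \defeq \lim_{\Lambda \to \infty} \Delta_\Lambda$. The penalty vanishes on $\cP(\mH)$, which proves the first claim.

For the second claim, fix $\eta \in (0,1)$ and let $\vomega$ minimize $\Phi$. Call check $j$ bad if some $v_{j,i}$ exceeds $\eta$. Since $\Phi(\vomega) \le 0$, the expected number of bad checks is at most $n \E|\Gamma|/(\Lambda \eta^2)$. Let $2l_i + 1$ be the distance, possibly infinite, from $i$ to the nearest bad check, and put
\begin{align*}
  y_i \defeq \max \bigl( \eta, (2/3)^{l_i} \bigr).
\end{align*}
Then $v_{j,i} \le y_i$, and $y_{i'} \ge \frac23 y_i$ whenever $i$ and $i'$ share a check. As $w \ge 3$,
\begin{align*}
  \sum_{i' \in \cI_j \setminus \{i\}} y_{i'} - y_i \ge \tfrac13 y_i \ge \tfrac13 v_{j,i} .
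\end{align*}
Thus $\vomega + 3\vy \in \cK(\mH)$, and so $(\vomega + 3\vy)/8 \in \cP(\mH)$. It follows that
\begin{align*}
  8n \, \Delta(\cP(\mH)) \ge -\min \Phi - 3 \sum_i |\Gamma_i| y_i .
\end{align*}
We have $y_i = \eta$ except within bounded distance of a bad check. Hence $\frac1n \E \sum_i y_i^2 \le \eta^2 + C/\Lambda$, with $C$ independent of $n$ and $\Lambda$. Bound the last sum by the Cauchy--Schwarz inequality and pass to the limit along the sequence. Then let $\Lambda \to \infty$, and finally $\eta \to 0$.
\end{Proof}

\begin{Definition}
A \emph{family of relaxations} assigns a relaxation $\cQ$ to each parity-check matrix of an ensemble. On a coupled ensemble, the family is \emph{small} if for each $L$ its sizes are at most $\exp(n^{o(1)})$ as $M \to \infty$. It is \emph{reliable} on a given channel if
\begin{align*}
  \lim_{L \to \infty} \limsup_{M \to \infty} \E \beta(\cQ) = 0 .
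\end{align*}
On the uncoupled ensemble, reliability means $\E \beta(\cQ) \to 0$ as $n \to \infty$.

The \emph{noise level} is the cross-over probability $\varepsilon \in (0, 1/2)$ for the BSC and the noise variance for the AWGNC. The \emph{threshold} of a family is the supremum of the noise levels at which it is reliable, or zero if there are none. We write $\theta_{\mathrm{LP}}$ for the threshold of the fundamental polytope on the uncoupled ensemble.
\end{Definition}

A vanishing block error probability implies reliability. The upper bounds below therefore apply to block-error thresholds too.

\begin{Theorem}
\label{th:threshold}
Consider the terminated or the tail-biting ensemble with $2 \le \wcol < \wrow$, on the BSC or the AWGNC.
\begin{enumerate}
\item At every noise level below $\theta_{\mathrm{LP}}$, the fundamental polytope is reliable.
\item At every noise level above $\theta_{\mathrm{LP}}$, there are $\beta_0 > 0$ and $L_0$ with the following property. For each $L \ge L_0$ there is $c > 0$ such that every family of relaxations of size at most $\exp(n^c)$ satisfies
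\begin{align*}
  \liminf_{M \to \infty} \E \beta(\cQ) \ge \beta_0 .
\end{align*}
\end{enumerate}
Hence the largest threshold of a small family is $\theta_{\mathrm{LP}}$, and the fundamental polytope attains it.
\end{Theorem}

\begin{Proof}
Let $\theta^*$ be the supremum of the noise levels at which $\Delta^* = 0$, or zero if there are none. We first show that the fundamental polytope is reliable below $\theta^*$ on every tree-like sequence. The argument is a primal form of the LP excess lemma of~\cite{BGU}.

Let $\Gamma'$ belong to a noise level below $\theta^*$, and let $\Gamma$ belong to a larger noise level with $\Delta^* = 0$. The two can be coupled so that
\begin{align*}
  \E[\Gamma \mid \Gamma'] = \alpha \Gamma' - \alpha' \quad \text{with $\alpha, \alpha' > 0$.}
\end{align*}
For the BSC, turn each correct bit into an error with a suitable probability. For the AWGNC, write $\Gamma = 2s(s + Z)$ and $\Gamma' = 2s'(s' + Z)$, with $s < s'$ and the same standard Gaussian $Z$. Couple the positions independently.

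Let $\vomega$ be a vertex of $\cP(\mH)$ that minimizes $\langle \vGamma', \cdot \rangle$ and has the largest component sum among the minimizers. Since $\langle \vGamma', \vomega \rangle \le 0$,
\begin{align*}
  \alpha' \E \sum_i \omega_i \le -\E \langle \vGamma, \vomega \rangle \le n \E \Delta(\cP(\mH)),
\end{align*}
where $\Delta$ refers to the noisier channel. By Lemma~\ref{lem:local} the right side is $o(n)$, as required.

Above $\theta^*$ we have $\Delta^* > 0$. By Lemma~\ref{lem:local} and~\eqref{eq:cs}, the fundamental polytope is then not reliable on the uncoupled ensemble. Thus $\theta^* = \theta_{\mathrm{LP}}$, and 1) is proved.

For 2) we use only that $\Delta^* > 0$. Fix $L$ and $\delta \in (0,1)$, and take $\cA$ and $\mH'$ from Lemma~\ref{lem:encode}. (If its conclusion fails, let $\mH'$ have no rows.) Let $\vomega$ be a vertex of $\cP(\mH')$ that minimizes $\langle \vGamma, \cdot \rangle$. Let $\vomega'$ be given by Th.~\ref{th:inherit} with $t = w^L$.

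Given the code, $\vomega'$ is independent of the transmitted codeword $\vX$. The girth is $\Omega(\log n)$, so there is $c > 0$, depending on $d$, $w$, $L$, and $\delta$, such that
\begin{align*}
  \Pr( \vX \oplus \vomega' \notin \cQ ) \le (r+1)(n+1) \exp(-n^{2c}) + o(1).
\end{align*}
This tends to zero when $r \le \exp(n^c)$. Whenever $\vX \oplus \vomega' \in \cQ$,
\begin{align*}
  n \Delta(\cQ) \ge n \Delta(\cP(\mH')) - \delta \sum_i |\Gamma_i| - \!\! \sum_{i \text{ not local}} \!\! |\Gamma_i| .
\end{align*}
The set of local positions is independent of $\vGamma$. The exceptional event contributes $o(1)$ to expectations, because $\Delta(\cQ) \ge 0$ and $\E[\Delta(\cP(\mH'))^2] \le \E \Gamma^2$. Therefore
\begin{align*}
  \E \Delta(\cQ) \ge \E \Delta(\cP(\mH')) - \Bigl( \delta + \frac{2d^2}{L} \Bigr) \E|\Gamma| - o(1).
\end{align*}
All rows of $\mH'$ have weight $w$. By Lemma~\ref{lem:local} we can choose $\delta$ and $L_0$ so that $\liminf_M \E \Delta(\cQ) \ge \Delta^*/16$ for every $L \ge L_0$. Now~\eqref{eq:cs} gives 2) with $\beta_0 = (\Delta^*/16)^2 / \E \Gamma^2$.
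\end{Proof}

The $0$-neighborhood bound of~\cite{VK06} now extends to all small linear programs on these codes.

\begin{Corollary}
\label{cor:vk}
Suppose that a small family of relaxations for one of the coupled ensembles is reliable on a channel satisfying Assumption~\ref{as:channel}. Then
\begin{align*}
  \E[\Gamma; \Gamma \ge 0] \ge (\wrow - 1) \E[-\Gamma; \Gamma < 0] .
\end{align*}
For the BSC this condition is $\varepsilon \le 1/\wrow$.
\end{Corollary}

\begin{Proof}
Up to scaling, the vector of~\cite{VK06} has $\omega_i = 1/2$ if $\Gamma_i < 0$ and $\omega_i = 1/(2(w-1))$ otherwise. It lies in the fundamental polytope of every regular matrix. If the condition fails, its expected cost is a negative constant times $n$. Then $\Delta^* > 0$ by Lemma~\ref{lem:local}, and the proof of part 2) of Th.~\ref{th:threshold} applies.
\end{Proof}

\begin{Example}
The coupled $(10,20)$-regular ensembles have design rate tending to $1/2$, for which the Shannon limit on the BSC is about $0.11$. By Cor.~\ref{cor:vk}, no small family has a threshold above $0.05$. For degrees $(d, 2d)$ the bound tends to zero as $d$ grows, although the limiting rate stays the same.
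\end{Example}

Coupling enters the proof only through Lemma~\ref{lem:encode}, but it cannot simply be dropped. If all but $\eta n$ positions are $t$-local, some information bit affects at most $twn/|\cA|$ local positions. The minimum distance is then at most $\eta n + twn/|\cA|$. So $\eta$ cannot be made small for the uncoupled ensemble with $\wcol \ge 3$, whose distance is linear. Whether the fundamental polytope is also optimal among small relaxations of that ensemble is not settled by our method. Neither is the question whether a small semidefinite program can exceed $\theta_{\mathrm{LP}}$ on coupled codes.

\end{document}
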